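\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hpb}{h_{\mathrm{PB}}}
\newcommand{\Dpb}{\mathcal{D}_{\mathrm{PB}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Exact Neural Control Barrier Functions under a Robustness Margin:
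Network Size Independent of the Horizon and the Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing a predictive control barrier function by a neural network removes the prediction horizon from the online cost only if the network does not have to grow with the horizon. We show that it need not grow, for nonlinear discrete-time systems with arbitrary compact constraints and arbitrarily separated time scales, when the benchmark is a predictive scheme with a relative robustness margin $\delta$. If the one-step increments of a system with $n$ states are bounded and, after normalization, $L$-Lipschitz, then a ReLU network with $(nL/\delta)^{O(n)}$ neurons is an exact control barrier function. Its safe set contains the maximal $\delta$-robust invariant subset of the $\delta$-tightened constraints. The associated one step filter recovers within $1/(1-\delta)$ times the optimal $\delta$-robust time, rounded up. No stability of the fast dynamics is needed. The exponent is optimal up to a constant factor, and the margin cannot be dropped. In contrast, uniform approximation of the predictive barrier with horizon $N$ can require $N^{\Omega(n)}$ neurons within the same class of systems. The upper bound is an existence result for networks with real weights.
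\end{abstract}

\section{INTRODUCTION}
A controller that comes without guarantees can be operated safely behind a filter that corrects its inputs when necessary. Predictive safety filters \cite{wz18} decide whether to intervene by planning a backup trajectory. Predictive control barrier functions (PCBFs) \cite{wz23} add a mechanism for recovering from constraint violations. Both become permissive by looking far ahead, and their cost grows with the horizon.

Didier, Jacobs, Sieber, Wabersich and Zeilinger \cite{didier23} proposed to approximate the PCBF by a neural network offline and to predict only one step online. The horizon then disappears from the optimization problem, but it may reappear in the size of the network. Their convergence estimate needs a uniform error that is small compared with the one-step decrease of the PCBF. The existence of such a network follows from universal approximation, which gives no bound on its size.

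The issue is most serious where horizons are longest, namely when a fast state dictates the sampling time and a slow state dictates the duration of a recovery. A small error in the dependence on the fast state can then outweigh the entire progress of the slow one. We ask whether an exact and permissive barrier of fixed size exists nevertheless.

\textit{Contributions:}
We show that it does, provided that permissiveness is measured with a robustness margin. A typical system covered by our result is
\begin{equation}\label{eq:stiff}
x_i^+=x_i+a_iF_i(x,u,w),\qquad i=1,\dots,n,
\end{equation}
on $[-1,1]^n$, with input $u$ and disturbance $w$. The functions $F_i$ are bounded by one and $L$-Lipschitz in $x$, and the rates $a_i\in(0,1]$ are arbitrary. The benchmark is the best predictive scheme, of any horizon $N$, that keeps a distance $\delta$ from the state constraints and tolerates an additional error $\delta a_i$ in the $i$th equation. Theorem~\ref{thm:main} gives a ReLU network of size
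\[
(nL/\delta)^{O(n)}
\]
that is an exact control barrier function (CBF), retains the safe set and the recovery domain of the benchmark, and nearly retains its recovery time. The bound involves neither $N$ nor the rates, the number of inputs or the shape of the constraints. For polynomial dynamics whose increments lie in the operating region, $L$ can be replaced by the square of the degree, so the coefficients do not enter either.

The proof rests on a compression result for arbitrary bounded continuous functions (Proposition~\ref{prop:compress}), which preserves their robust decreases on all time scales at once. Section~\ref{sec:examples} shows that the exponent has the right order and that the disturbance margin is necessary. It also shows that the uniform approximation assumed in \cite{didier23} can force the network to grow polynomially with $N$.

\textit{Related Work:}
The analysis of \cite{didier23} is extended to input-to-state stability in \cite{didier24}, with guarantees again expressed through the approximation error. Li and You \cite{liyou} bound the size of ReLU networks that imitate linear model predictive control laws. Their bounds involve the Lipschitz constant of the law and constants of the underlying horizon-$N$ problem. Converse theorems such as \cite{ratschan,liu20,mestres} establish the existence of barrier functions, but not a uniform size. Grid abstractions are complete under a disturbance margin \cite{liu17}. Their mesh must be finer than the disturbance per step, so for \eqref{eq:stiff} the number of cells diverges as any $a_i$ tends to zero. Singular perturbation methods for reachability and barrier functions \cite{hirsch,digregorio,krishnamurthy} obtain guarantees from a reduced model when the fast subsystem is stable and sufficiently fast. We allow up to $n$ time scales with any ratios, and we use no reduced model. We know of no earlier size bound that is uniform in these ratios.

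Two ingredients of the proof are classical. Copying the input of a nearby guide point, found by inf-convolution, goes back to \cite{krasovskii,clarke}. Representing value functions as finite minima of penalty functions is the basis of max-plus methods \cite{akian}. The new step is a recursion that eliminates the slowest coordinate and compresses the range of the function at each stage.

\section{PRELIMINARIES}
We study the system
\begin{equation}\label{eq:sys}
x^+=f(x,u,w),\qquad u\in\cU,\quad w\in\cW,
\end{equation}
with state constraint $x\in\cX\subset\R^n$. The map $f$ is continuous, and $\cX,\cU,\cW$ are non-empty and compact. A nominal system is one for which $\cW$ is a single point. A set $\cS\subseteq\cX$ is \emph{safe} if every $x\in\cS$ has an input $u\in\cU$ with $f(x,u,\cW)\subseteq\cS$. Throughout, $\|\cdot\|$ and $\dist$ refer to the maximum norm, and $[r]_+=\max\{r,0\}$.

The following is the notion used in \cite{wz23,didier23}, with a worst case over $w$ added.

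\begin{definition}[Control barrier function]\label{def:cbf}
A continuous function $h$ is a CBF with safe set $\cS=\{h\le0\}$ and domain $\cD\supseteq\cS$ if both sets are non-empty and compact, and there is a continuous function $\Delta h$, positive on $\cD\setminus\cS$, such that
\[
\min_{u\in\cU}\max_{w\in\cW}h(f(x,u,w))\le
\begin{cases}
0,&x\in\cS,\\
h(x)-\Delta h(x),&x\in\cD\setminus\cS.
\end{cases}
\]
\end{definition}

For a nominal system with a scalar constraint $\cX=\{c_x\le0\}$, the PCBF of \cite{wz23} is
\begin{equation}\label{eq:pcbf}
\hpb(x)=\min\ \alpha_f[h_f(x_N)]_++\sum_{i=0}^{N-1}[c_x(x_i)+\Delta_i]_+ .
\end{equation}
The minimum is over trajectories from $x_0=x$ with inputs in $\cU$. The tightenings $\Delta_i$ increase strictly from $\Delta_0=0$, and $h_f$ is a terminal CBF with domain $\{h_f\le\gamma_f\}$. The domain of $\hpb$ is $\Dpb=\{\hpb\le\alpha_f\gamma_f\}$. If a network approximates $\hpb$ on $\Dpb$ within $\epsilon_h$, the filter of \cite{didier23} achieves the guaranteed one-step decrease of $\hpb$ up to an error $4\epsilon_h$.

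To describe time scales without choosing coordinates, we use two origin-symmetric convex bodies: an operating region $\Omega\supseteq\cX$ and a bound $\cV$ on the increments. We write $\|\cdot\|_\Omega$ and $\|\cdot\|_\cV$ for the norms with these unit balls.

\begin{assumption}\label{ass}
There is an $L\ge1$ with $\cV\subseteq L\Omega$ such that $g(x,u,w)=f(x,u,w)-x$ satisfies $g(x,u,w)\in\cV$ and
\[
\|g(x,u,w)-g(x',u,w)\|_\cV\le L\|x-x'\|_\Omega
\]
for all $x,x'\in\Omega$, $u\in\cU$ and $w\in\cW$.
\end{assumption}

For \eqref{eq:stiff}, take $\Omega=[-1,1]^n$ and $\cV=\prod_i[-a_i,a_i]$. The body $\cV$ may be arbitrarily small and arbitrarily thin.

\begin{definition}[Recovery chain]\label{def:chain}
A recovery chain with margin $\delta\in(0,\frac12]$ and horizon $N\ge1$ consists of non-empty compact sets $\cR_0\subseteq\dots\subseteq\cR_N\subseteq(1-\delta)\Omega$ such that $\cR_0+\delta\Omega\subseteq\cX$ and every $x\in\cR_i$ has an input $u\in\cU$ with
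\begin{equation}\label{eq:chain}
f(x,u,\cW)+\delta\cV\subseteq\cR_{\max\{i-1,0\}}.
\end{equation}
\end{definition}

If a chain with margin $\delta$ exists, there is a largest one for each $N$. Its first set, denoted $\cK_\delta$, is the maximal robust controlled invariant subset of the tightened constraints under the additional disturbance $\delta\cV$. Its $i$th set consists of all states that some feedback robustly steers to $\cK_\delta$ within $i$ steps while staying in $(1-\delta)\Omega$. This chain therefore dominates every predictive scheme with the same margin, whatever its terminal set or tube parametrization.

A \emph{network of size $K$} has $K$ neurons. Each applies $[\,\cdot\,]_+$ to an affine function of the input and of earlier neurons, and the output is affine in the input and the neurons. The minimum of two numbers costs one neuron. A continuous piecewise affine function of one variable costs one neuron per breakpoint.

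\section{EXACT NEURAL CBF}\label{sec:main}
This section first specifies the filter, then constructs the network without reference to any dynamics, and finally combines the two.

\subsection{One step safety filter}
Given a proposed input $u_p$, we want to apply a solution of
\begin{subequations}\label{eq:filter}
\begin{align}
\min_{u\in\cU}\ &\|u-u_p\|\\
\text{s.t. }&\max_{w\in\cW}h(f(x,u,w))\le[h(x)-1+\delta]_+ .
\end{align}
\end{subequations}
The decrease is prescribed, so no second optimization is needed to determine it. For a nominal system the constraint is a single network evaluation.

The recovery time of a chain decreases by one per step, but its range is $N$, and we cannot afford to approximate its values to within one. Instead, we arrange that each state has a nearby \emph{guide} whose robust decreases are inherited by the network.

\subsection{Constructing the network}
Fix $\eta\in(0,\frac12]$. For a mesh $s$ with $1/s\in\mathbb N$, set
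\begin{gather*}
\gamma=\eta/n,\qquad \mu=\gamma/36,\qquad G=(5/s^2)^n,\\
E=40nG/(\mu s),\qquad M_k=E^{n+1-k}\quad(0\le k\le n).
\end{gather*}
We choose $s$ such that
\begin{equation}\label{eq:mesh}
s\le\frac\mu2,\qquad s\Big(1+\frac{2(n+1)\log E}{\mu}\Big)\le\frac\gamma2 .
\end{equation}
Since $\log E=O(n\log(1/s))$, this holds for $1/s=\lceil n/\eta\rceil^{C_0}$ with an absolute integer constant $C_0$.

We use a penalty $\psi$ whose slope grows geometrically, so that a grid of polynomial size resolves an exponential range of slopes. Let
\[
p(r)=(1+\mu)^{\lfloor|r|/s\rfloor},\qquad
\sigma(r)=\sgn(r)\,(p(r)-1),
\]
and $\psi(r)=\int_0^r\sigma$. The function $\psi$ is even, convex and piecewise affine, has breakpoints in $s\mathbb Z$, and vanishes on $[-s,s]$. We need three properties:
\begin{enumerate}
\item[(P1)] $s(p(r)/2-1)\le\psi(r)\le p(r)$.
\item[(P2)] If $|r-r'|\le5s$, then $|\sigma(r')-\sigma(r)|\le6\mu p(r)$ and $p(r')\le2p(r)$.
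\item[(P3)] If $\psi(r)+\psi(r')\le\psi(r\pm s)+\psi(r'\mp s)$ for both choices of sign, then $|r-r'|<4s$.
\end{enumerate}
For (P1), keep only the last full mesh interval for the lower bound, and sum the geometric series using $s\le\mu/2$ for the upper bound. For (P2), the exponents in $p(r)$ and $p(r')$ differ by at most five if $r,r'$ have the same sign, and sum to at most five otherwise. In both cases the claim follows from $(1+\mu)^5-1\le6\mu$. For (P3), suppose that $r'-r\ge4s$. Moving both points inward by $s$ changes the sum by $\int_0^s(\sigma(r+\tau)-\sigma(r'-s+\tau))\,d\tau$. This is negative, since $\sigma$ is non-decreasing and is constant on no interval longer than $2s$.

The recursion acts on finite families of functions. Let $0\le k\le n$, let $a_0:=s\ge a_1\ge\dots\ge a_k>0$, and put $\cB_k=\prod_{i=1}^k[-a_i,a_i]$. Let $V_q:\R^k\to\R$, $q\in\cQ$, be bounded and continuous, where
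\begin{equation}\label{eq:count}
|\cQ|\,(5/s)^k\le G .
\end{equation}
For $k=0$ the functions are constants, and we set $\hat V_q=V_q$. For $k\ge1$, write $x=(y,z)$ with $z=x_k$, and put $a=a_k$, $M=M_k$ and $\ell=M/(\mu a)$. We define $\hat V_q$ in three steps.

\emph{Compress the range.} Tile $[-2,2]^k$ by closed cubes $c$ of side $s$, and let $m_{q,c}=\min_cV_q$. There are at most $G$ such numbers. Let $\chi:\R\to\R$ be continuous, with slope one on
\[
\textstyle\bigcup_{q,c}\,[m_{q,c}-\ell,\ m_{q,c}+\ell]
\]
and a constant slope in $(0,1]$ elsewhere. Choose the latter so small that
\begin{equation}\label{eq:range}
\sup_{q,x}\chi(V_q(x))-\inf_{q,x}\chi(V_q(x))\le3G\ell .
\end{equation}
Then $\chi$ is an increasing $1$-Lipschitz bijection with at most $2G$ breakpoints.

\emph{Slice the slowest coordinate.} Let $Z=s\mathbb Z\cap[-2,2]$ and $\Psi(e)=a^{-1}\sum_{i=1}^k\psi(e_i)$. For $\zeta\in Z$, define
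\begin{equation}\label{eq:phi}
\phi_{q,\zeta}(y)=\min_{x'\in\R^k}\big\{\chi(V_q(x'))+\Psi((y,\zeta)-x')\big\}.
\end{equation}
As $\Psi$ is coercive, the minimum is attained, and these functions are bounded and continuous. The family indexed by $\cQ\times Z$ satisfies \eqref{eq:count} in dimension $k-1$, so $\hat\phi_{q,\zeta}$ is already defined.

\emph{Reassemble.} Set $\hat V_q=\chi^{-1}\circ T_q$, where
\begin{equation}\label{eq:T}
T_q(y,z)=\min_{\zeta\in Z}\big\{\hat\phi_{q,\zeta}(y)+\psi(z-\zeta)/a\big\}.
\end{equation}

\begin{lemma}\label{lem}
For each $q\in\cQ$ and $x\in[-1,1]^k$ there is a guide $x'$ with
\begin{equation}\label{eq:guide}
\|x-x'\|\le k\gamma,\qquad V_q(x')\le\hat V_q(x)\le V_q(x),
\end{equation}
that has the following property. Put $\beta=\hat V_q(x)-V_q(x')$. Call $(q^+,v,t)\in\cQ\times\cB_k\times[-M_k,M_k]$ a \emph{move} if
\[
V_{q^+}\le V_q(x')+t\quad\text{on}\quad x'+v+k\gamma\cB_k .
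\]
Then at least one of two alternatives holds.
\begin{enumerate}
\item[(A)] Every move satisfies $\hat V_{q^+}(x+v)\le\hat V_q(x)-M_k$.
\item[(B)] Every move satisfies
\[
\hat V_{q^+}(x+v)\le\hat V_q(x)+t+k-\gamma a_k\beta/8,
\]
and $\hat V_{q'}(x)\le V_{q'}(x')+\beta$ for all $q'\in\cQ$.
\end{enumerate}
\end{lemma}

In (A), the penalty is so steep that approaching the guide pays for any move. In (B), increments are copied from the guide, and the same guide bounds the whole family. This last fact lets the induction compare neighboring slices without losing any accuracy.

\begin{proof}
For $k=0$, (B) holds with $\beta=0$. Let $k\ge1$ and assume the lemma for the family $\phi$.

\emph{Step 1: The guide.} In \eqref{eq:T}, choose $\zeta$ within $s$ of $z$. Using $\hat\phi\le\phi$ and the candidate $x'=x$ in \eqref{eq:phi} gives $T_q(x)\le\chi(V_q(x))$. Thus $\hat V_q(x)\le V_q(x)$.

From now on, let $\zeta$ be a minimizer in \eqref{eq:T}. Let $\tilde y$ and $\tilde\beta$ be the guide and the gap that the induction hypothesis assigns to the index $(q,\zeta)$ and the point $y$. Let $x'$ attain $\phi_{q,\zeta}(\tilde y)$ in \eqref{eq:phi}. With $e=(\tilde y,\zeta)-x'$ and $e_0=z-\zeta$, we have
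\begin{equation}\label{eq:b}
\begin{aligned}
T_q(x)&=\chi(V_q(x'))+b,\\
b&=\Psi(e)+\psi(e_0)/a+\tilde\beta .
\end{aligned}
\end{equation}
All terms of $b$ are non-negative, so $V_q(x')\le\hat V_q(x)$. Moreover, $b\le3G\ell$ by \eqref{eq:range} and $T_q(x)\le\chi(V_q(x))$. Hence (P1) gives, for $0\le i\le k$,
\begin{equation}\label{eq:slopes}
p(e_i)\le\frac{8GM}{\mu s}=\frac{M_{k-1}}{5n}\le E^{n+1}.
\end{equation}
By \eqref{eq:mesh}, $|e_i|\le\gamma/2$. This proves \eqref{eq:guide}. It also shows that $x'\in[-2,2]^k$ and $\zeta\pm s\in Z$.

\emph{Step 2: Passing a move to the slices.} Let $(q^+,v,t)$ be a move, with $v=(v_y,v_k)$. Put
\[
t_\chi=\chi(V_q(x')+t)-\chi(V_q(x'))\in[-M,M].
\]
Define $d\in\gamma\cB_k$ by $d_i=\gamma a\sgn(e_i)$, and let
\[
e^+=e-d-(0,v_k),\qquad \tilde t=t_\chi+\Psi(e^+)-\Psi(e).
\]
For $\tilde d\in(k-1)\gamma\cB_{k-1}$, the point $x'+v+d+(\tilde d,0)$ lies in $x'+v+k\gamma\cB_k$. Using it as a candidate in \eqref{eq:phi} yields
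\[
\phi_{q^+,\zeta}(\tilde y+v_y+\tilde d)\le\phi_{q,\zeta}(\tilde y)+\tilde t .
\]
Let $\Pi=\sum_{i=1}^kp(e_i)$. Since $|e_i^+-e_i|\le2a\le2s$, (P2) gives $|\Psi(e^+)-\Psi(e)|\le4\Pi$ and
\begin{equation}\label{eq:dPsi}
\Psi(e^+)-\Psi(e)\le-\sigma(e_k)\frac{v_k}{a}-\gamma(\Pi-k)+12\mu\Pi .
\end{equation}
By \eqref{eq:slopes}, $|\tilde t|\le M+\frac45M_{k-1}\le M_{k-1}$. Thus $((q^+,\zeta),v_y,\tilde t)$ is a move for $\phi$. Write $\Delta T=T_{q^+}(x+v)-T_q(x)$. Keeping the same $\zeta$ in \eqref{eq:T}, we obtain
\begin{equation}\label{eq:dT}
\begin{aligned}
\Delta T\le{}&\hat\phi_{q^+,\zeta}(y+v_y)-\hat\phi_{q,\zeta}(y)\\
&+\big(\psi(e_0+v_k)-\psi(e_0)\big)/a .
\end{aligned}
\end{equation}

If (A) holds for $\phi$, then $\Delta T\le-M_{k-1}+2p(e_0)\le-M$ for every move. As $\chi^{-1}$ has slope at least one, (A) follows. For the rest of the proof, assume that (B) holds for $\phi$.

\emph{Step 3: Cancellation of the slow motion.} The second part of (B) for $\phi$ implies, for all $q'\in\cQ$, $\zeta'\in Z$ and $x''\in\R^k$,
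\begin{equation}\label{eq:compare}
\begin{aligned}
T_{q'}(x)\le{}&\chi(V_{q'}(x''))+\Psi((\tilde y,\zeta')-x'')\\
&+\psi(z-\zeta')/a+\tilde\beta .
\end{aligned}
\end{equation}
Take $q'=q$, $x''=x'$ and $\zeta'=\zeta\pm s$, and compare with \eqref{eq:b}. This gives
\[
\psi(e_k)+\psi(e_0)\le\psi(e_k\pm s)+\psi(e_0\mp s),
\]
so $|e_0-e_k|<4s$ by (P3). By (P2), the second line of \eqref{eq:dT} is at most $\sigma(e_k)v_k/a+6\mu\Pi$. The term containing $v_k$ cancels the one in \eqref{eq:dPsi}. We apply the first part of (B) for $\phi$ and use $18\mu=\gamma/2$, $k\gamma\le1$ and $a_{k-1}\ge a$. The result is
\begin{equation}\label{eq:key}
\Delta T\le t_\chi+k-\gamma\Theta/8,\qquad \Theta:=4\Pi+a\tilde\beta .
\end{equation}
The number $\Theta$ does not depend on the move. If $\Theta\ge24M/\gamma$, then $\Delta T\le M+k-3M\le-M$, and (A) holds again.

\emph{Step 4: Undoing the compression.} Suppose that $\Theta<24M/\gamma$, that is, $\Theta/a<2\ell/3$. Let $c$ be a cube containing $x'$. Take $\zeta'=\zeta$ and $x''\in c$ in \eqref{eq:compare}. By (P1) and (P2), its last three terms sum to at most
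\[
2\Pi/a+2\Pi/a+\tilde\beta=\Theta/a .
\]
For $x''=x'$ they sum to $b$, so $ab\le\Theta$. Choosing for $x''$ either $x'$ or a minimizer of $V_{q'}$ on $c$, and using that $\chi$ is $1$-Lipschitz, we get
\[
T_{q'}(x)\le\chi(m_{q',c})+\min\{V_{q'}(x')-m_{q',c}+b,\ 2\ell/3\}.
\]
The minimum lies in $[0,\ell]$, and $\chi$ has slope one on $[m_{q',c},m_{q',c}+\ell]$. Therefore
\begin{equation}\label{eq:family}
\hat V_{q'}(x)\le\min\{V_{q'}(x')+b,\ m_{q',c}+2\ell/3\}.
\end{equation}
In particular, both $V_q(x')$ and $\hat V_q(x)$ lie in $[m_{q,c},m_{q,c}+2\ell/3]$. The slope of $\chi$ is one within distance $\ell/3\ge12M$ of this interval, so $\beta=b$ and $t_\chi=t$. The upper bound in \eqref{eq:key} has absolute value at most $5M$. It therefore passes unchanged through $\chi^{-1}$:
\[
\hat V_{q^+}(x+v)-\hat V_q(x)\le t+k-\gamma\Theta/8 .
\]
Together with $\Theta\ge a\beta$ and \eqref{eq:family}, this is (B).
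\end{proof}

We next remove the restriction $a_i\le s$ and count neurons.

\begin{proposition}\label{prop:compress}
Let $\eta\in(0,\frac12]$, let $\cB=\prod_{i=1}^n[-a_i,a_i]$ with arbitrary $a_i\in(0,1]$, and let $V:\R^n\to\R$ be bounded and continuous. There is a network $\hat V$ of size $(n/\eta)^{O(n)}$, with an absolute implied constant, such that every $x\in[-1,1]^n$ has a guide $x'$ satisfying:
\begin{enumerate}
\item[(i)] $\|x-x'\|\le\eta$ and $V(x')\le\hat V(x)\le V(x)$.
\item[(ii)] If $v\in\cB$ and $V\le V(x')-1$ on $x'+v+\eta\cB$, then $\hat V(x+v)\le\hat V(x)-1+\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $x=(y,z)$, where now $z\in\R^k$ collects the coordinates with $a_i\le s$ in order of decreasing rate. Let $\cQ$ be a tiling of $[-2,2]^{n-k}$ by closed cubes of side $s^2$, a single point if $k=n$. Then \eqref{eq:count} holds. Apply Lemma~\ref{lem} to $V_q(z)=E\min_{y\in q}V(y,z)$, and set
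\begin{equation}\label{eq:outer}
\hat V(y,z)=\min_{q\in\cQ}\big\{\hat V_q(z)/E+\Gamma\dist(y,q)\big\}.
\end{equation}
Here $\Gamma s^2$ is chosen larger than the oscillation of $\hat V_q(z)/E$ over $\cQ\times[-1,1]^k$.

Let $x\in[-1,1]^n$. A cube containing $y$ shows that $\hat V(x)\le V(x)$, and that a minimizer $q$ in \eqref{eq:outer} has $\dist(y,q)\le s^2$. Let $z'$ be the guide for $(q,z)$, and let $y'$ minimize $V(\cdot,z')$ on $q$. Then $\|y-y'\|\le2s^2$, and $x'=(y',z')$ satisfies (i).

Given $v=(v_y,v_z)$ as in (ii), choose a cube $q^+$ containing $y+v_y$. Its points are within $3s^2\le\eta s$ of $y'+v_y$, and the rates of the $y$-coordinates exceed $s$. Hence $(q^+,v_z,-E)$ is a move. Since $M_k\ge E$, both (A) and (B) give
\[
\hat V_{q^+}(z+v_z)\le\hat V_q(z)-E+n .
\]
Using $q^+$ in \eqref{eq:outer} and $n/E\le\eta$ proves (ii).

It suffices to realize $\hat V$ on $[-2,2]^n$. The recursion has at most $n$ levels, each with at most $G$ functions. At one level, all penalties in \eqref{eq:T} have their relevant breakpoints in $Z$ and share at most $5/s$ neurons. Each function needs at most $5/s$ further neurons for the minimum and $2G$ for $\chi^{-1}$. Formula \eqref{eq:outer} adds $O(nG)$. The total is $O(nG^2)=(n/\eta)^{O(n)}$.
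\end{proof}

\subsection{Safety filter using the network}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{ass} hold, and let $\cR_0,\dots,\cR_N$ be any recovery chain with margin $\delta$. Then there is a network $h$ of size at most $(nL/\delta)^{Cn}$ such that, for $\cS=\{h\le0\}$ and $\cD=\{h\le N\}$:
\begin{enumerate}
\item[(a)] $h\le i$ on $\cR_i$ for every $i$, and
\[
\cR_0\subseteq\cS\subseteq\cX,\qquad \cR_N\subseteq\cD\subseteq\Omega .
\]
\item[(b)] Every $x\in\cD$ has an input $u\in\cU$ such that
\[
h(x^+)\le[h(x)-1+\delta]_+
\]
for all $x^+\in f(x,u,\cW)+\frac\delta2\cV$. In particular, $h$ is a CBF.
\item[(c)] The filter \eqref{eq:filter} is recursively feasible on $\cD$ and keeps $\cS$ invariant. For any proposed inputs and disturbances in $\cW$, it steers $\cR_i$ into $\cS$ within $\lceil i/(1-\delta)\rceil$ steps. It leaves unchanged every $u_p\in\cU$ with $f(x,u_p,\cW)\subseteq\cR_0$.
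\end{enumerate}
\end{theorem}

\begin{proof}
By John's theorem \cite{john}, there are centered ellipsoids with $\Omega\subseteq\cE_1\subseteq\sqrt n\,\Omega$ and $\cV\subseteq\cE_2\subseteq\sqrt n\,\cV$. Choose linear coordinates in which $3L\cE_1$ is the Euclidean unit ball and $\cE_2$ is aligned with the axes. This does not affect network size. Let $\cC=[-1,1]^n$, and let $\cB=\prod_i[-a_i,a_i]$ be the intersection of $\cC$ with the bounding box of $2\cE_2$. Then
\begin{equation}\label{eq:john}
3L\Omega\subseteq\cC\subseteq3nL\Omega,\qquad 2\cV\subseteq\cB\subseteq2n\cV .
\end{equation}
Put $\eta=\delta/(32nL^2)$, $\underline a=\min_ia_i$ and $\Lambda=N/(\eta\underline a)$. With $\lambda_0=-2\Lambda\eta$ and $\lambda_i=i$ for $i\ge1$, define
\[
V(x)=\min\Big\{N+1,\ \min_{0\le i\le N}\big(\lambda_i+\Lambda\dist(x,\cR_i)\big)\Big\}.
\]
Let $\hat V$ be given by Proposition~\ref{prop:compress}. Then $\hat V\le V\le i$ on $\cR_i$.

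Let $x\in\cC$ satisfy $\hat V(x)\le N$, and let $x'$ be its guide. Since $V(x')\le N$, there are $i$ and $\bar x\in\cR_i$ with
\[
V(x')=\lambda_i+\Lambda\|e\|,\qquad e=x'-\bar x,\qquad \|e\|\le3\eta .
\]
Thus $\|x-\bar x\|\le4\eta$, and \eqref{eq:john} gives $\|x-\bar x\|_\Omega\le12nL\eta\le\delta$. Hence $x\in\Omega$. If $\hat V(x)\le0$, then $i=0$, so $x\in\cX$. We have shown that
\begin{equation}\label{eq:levels}
\cC\cap\{\hat V\le N\}\subseteq\Omega,\qquad \cC\cap\{\hat V\le0\}\subseteq\cX .
\end{equation}

Let $u$ satisfy \eqref{eq:chain} at $\bar x$. Take $w\in\cW$ and $x^+\in f(x,u,w)+\frac\delta2\cV$, and put $v=x^+-x$. Then $v\in2\cV\subseteq\cB$ and $x^+\in3L\Omega\subseteq\cC$. By Assumption~\ref{ass},
\[
\|v-g(\bar x,u,w)\|_\cV\le\delta/2+12nL^2\eta\le\delta-4n\eta .
\]
With \eqref{eq:chain} and \eqref{eq:john}, this yields
\begin{equation}\label{eq:room}
\bar x+v+2\eta\cB\subseteq\cR_{\max\{i-1,0\}} .
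\end{equation}
We distinguish three cases.
\begin{enumerate}
\item If $i\ge1$, then $V(x'+v+d)\le\lambda_{i-1}+\Lambda\|e\|\le V(x')-1$ for all $d\in\eta\cB$.
\item If $i=0$ and $\|e\|>\eta$, then $\bar x+v+d+\eta\underline a\,e/\|e\|\in\cR_0$ for all $d\in\eta\cB$. Hence $V(x'+v+d)\le V(x')-\Lambda\eta\underline a\le V(x')-1$.
\item If $i=0$ and $\|e\|\le\eta$, then $x^+$ is within $2\eta$ of $\bar x+v\in\cR_0$. Hence $\hat V(x^+)\le V(x^+)\le0$.
\end{enumerate}
In the first two cases, Proposition~\ref{prop:compress}(ii) applies. In all cases, $\hat V(x^+)\le[\hat V(x)-1+\delta]_+$, and so $x^+\in\Omega$ by \eqref{eq:levels}.

Finally, set
\[
h(x)=\max\{\hat V(x),\ (N+1)(2\|x\|-1)\},
\]
which costs $O(n)$ more neurons. The second term is negative on $\Omega$ and exceeds $N$ outside $\cC$. This gives (a) and the inequality in (b). Definition~\ref{def:cbf} holds with $\Delta h=\min\{[h]_+,1-\delta\}$.

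By (b), problem \eqref{eq:filter} is feasible on $\cD$, and it has a solution by compactness. After $j$ filtered steps from $x\in\cD$, the value of $h$ is at most $[h(x)-j(1-\delta)]_+$. An input with $f(x,u_p,\cW)\subseteq\cR_0$ is feasible because $h\le0$ on $\cR_0$. This proves (c).
\end{proof}

\begin{remark}
The theorem bounds the number of neurons, and hence the number of arithmetic operations per evaluation. The magnitude and required precision of the weights do depend on $N$ and on the rates. The weights come from global minimizations, and we make no claim that gradient-based training finds them. As in \cite{didier23}, problem \eqref{eq:filter} may be non-convex.
\end{remark}

For polynomial systems, the Lipschitz condition is automatic.

\begin{corollary}\label{cor:poly}
Let $f$ be a polynomial of degree at most $\nu\ge1$ in $x$, and let $\cV\subseteq\Omega$ contain all increments $g(\Omega,\cU,\cW)$.
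\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} holds with size at most $(n\nu^2/\delta)^{Cn}$.
\item[(ii)] Fix $\nu$, $\delta$ and semialgebraic sets $\Omega,\cX,\cU,\cW$, and let $f$ have degree at most $\nu$ in $(x,u,w)$. A single Boolean combination of polynomial inequalities in $x$ and the coefficients of $f$ defines, for every such $f$, a safe set containing $\cK_\delta$. Membership in this set is thus decided with a number of arithmetic operations and comparisons that does not depend on the coefficients.
\end{enumerate}
\end{corollary}

\begin{proof}
The Markov inequality of \cite{sarantopoulos} states that a real polynomial $P$ of degree at most $\nu$ with $|P|\le1$ on a symmetric convex body $\Omega$ satisfies $|\nabla P(x)^\top y|\le\nu^2$ for $x,y\in\Omega$. Apply it to $\lambda^\top g(\cdot,u,w)$ for each $\lambda$ in the polar of $\cV$. This gives Assumption~\ref{ass} with $L=\nu^2$, and hence (i).

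For (ii), take the union of all safe sets of the form $\{h\le0\}$, where $h$ is a network obeying the size bound in (i). This union is safe, and it contains $\cK_\delta$ by (i). It is defined by a fixed first-order formula over the reals in $x$ and the coefficients of $f$, since the number of weights is fixed. The Tarski--Seidenberg theorem \cite{bpr} eliminates the quantifiers.
\end{proof}

\section{EXAMPLES AND LOWER BOUNDS}\label{sec:examples}
We first check Assumption~\ref{ass} for the vehicle of \cite{didier23}, and then give three lower bounds for nominal systems. A ReLU architecture with $P$ parameters and $K$ neurons has VC dimension $O(PK)$ \cite{bartlett}. All networks of size at most $K$ fit into one architecture with $O(K(K+n))$ parameters. Consequently, if they shatter $J$ points, then
\begin{equation}\label{eq:vc}
(K+n)^3\ge c_0J
\end{equation}
for an absolute constant $c_0>0$.

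\paragraph*{Vehicle}
The Euler-discretized car has lateral offset $y$, heading $\theta$, steering angle $\varphi$ and speed $v_s+v$, where $v_s\ge0$. With sampling time $T_s$ and wheelbase $l$, its increment is
\[
g=T_s\big((v_s+v)\sin\theta,\ (v_s+v)l^{-1}\tan\varphi,\ u_1,\ u_2\big).
\]
Let $\Omega$ be any symmetric box with $|\theta|\le\bar\theta\le\pi/2$ and $|\varphi|\le\bar\varphi\le\pi/4$. Let $\cV$ be the smallest symmetric box containing the increments. The normalized Lipschitz constants of the first two components are at most $1+\bar\theta/\sin\bar\theta$ and $1+2\bar\varphi/\sin2\bar\varphi$, and both are at most $1+\pi/2$. Thus Assumption~\ref{ass} holds with $L=3$ whenever $\cV\subseteq3\Omega$. For a given $\delta$, one network size serves all such sampling times, wheelbases and actuator limits, and every compact $\cX\subseteq\Omega$.

\paragraph*{Uniform approximation}
Let $n\ge2$, $x=(\xi,y)\in\R\times\R^{n-1}$ and $\cU=[-1,1]^n$. For a $1$-Lipschitz function $\omega:\R^{n-1}\to[\frac12,1]$, consider
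\begin{equation}\label{eq:example}
\xi^+=\xi+\tfrac4N\omega(y)u_1,\qquad y^+=y+N^{-3}(u_2,\dots,u_n).
\end{equation}
In \eqref{eq:pcbf}, take $c_x=\|x\|-1$, $h_f=\|x\|-\frac12$, $\gamma_f=\frac12$, $\Delta_i=i/N^2$ and any $\alpha_f\ge2N$.

\begin{proposition}\label{prop:regression}
Let $\epsilon_h\ge1$ and $N\ge128\epsilon_h$. For some $\omega$, every network that approximates $\hpb$ within $\epsilon_h$ on $\Dpb$ has a size $K$ with
\[
(K+n)^3\ge c_0\big(N/(64\epsilon_h)\big)^{n-1}.
\]
\end{proposition}

\begin{proof}
Let $\xi\in[1,2]$, $\|y\|\le\frac12$ and $b=4\omega(y)/N$. Put $A=\sum_{i<N}[\xi-1-ib]_+$. Comparison with an integral gives $0\le A-(\xi-1)^2/(2b)\le1$. Holding $y$ fixed and driving $\xi$ to zero at full speed reaches the terminal set within $N$ steps, at a cost of at most $A+\frac12$. Under any inputs, $y$ moves by at most $N^{-2}$ over the horizon. Thus $\xi_i\ge\xi-ib-4N^{-2}$, and the cost is at least $A-4/N$. Therefore
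\begin{equation}\label{eq:value}
\Big|\hpb(\xi,y)-\frac{N(\xi-1)^2}{8\omega(y)}\Big|\le2 .
\end{equation}
In particular, these states lie in $\Dpb$.

Let $\rho=64\epsilon_h/N\le\frac12$. Choose at least $\rho^{-(n-1)}$ points $y_j\in[-\frac12,\frac12]^{n-1}$ with pairwise distances at least $\rho$. For an index set $I$, let $\omega=1-\max_{j\in I}[\rho-\|y-y_j\|]_+$, with $\omega=1$ if $I$ is empty. By \eqref{eq:value}, the value of an $\epsilon_h$-approximation at $(2,y_j)$ is at least $N/8+5\epsilon_h$ for $j\in I$, and at most $N/8+3\epsilon_h$ otherwise. If size $K$ suffices for every $I$, these points are shattered, and \eqref{eq:vc} applies.
\end{proof}

The same estimates bound the one-step decrease of $\hpb$ at $(2,0)$ by an absolute constant. The guarantee of \cite{didier23} therefore certifies progress there only if $\epsilon_h=O(1)$. For fixed $n$, this can require on the order of $N^{(n-1)/3}$ neurons or more.

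On the other hand, \eqref{eq:example} satisfies Assumption~\ref{ass} with $\Omega=[-4,4]^n$, $L=4$ and $\cV=[-\frac4N,\frac4N]\times[-N^{-3},N^{-3}]^{n-1}$. The boxes
\[
\cR_i=\{|\xi|\le\tfrac12+\tfrac{3i}{2N},\ \|y\|\le\tfrac12\}
\]
form a recovery chain with margin $\frac18$, and $\cR_N$ contains all states used in the proof. Theorem~\ref{thm:main} gives an exact CBF that recovers these states and whose size depends only on $n$.

\paragraph*{Dependence on the margin}
The exponent in Theorem~\ref{thm:main} is optimal up to a constant factor. Moreover, tightening the constraints cannot replace the term $\delta\cV$ in \eqref{eq:chain}.

\begin{proposition}\label{prop:margin}
\begin{enumerate}
\item[(i)] For every $n$ and $\delta\le\frac14$, there is an instance of Theorem~\ref{thm:main} with $L=1$ in which $\cR_0\subseteq\{h\le0\}\subseteq\cX$ forces the size $K$ of $h$ to satisfy $(K+n)^3\ge c_0(3\delta)^{-n}$.
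\item[(ii)] For every $j\in\mathbb N$, there is a scalar system satisfying Assumption~\ref{ass} with $L=4$ and $\cX=\Omega=[-2,2]$, and a compact set $\cK\subseteq[-1,1]$ invariant under $u=0$, such that every network whose zero sublevel set is safe and contains $\cK$ has size greater than $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $x^+=x+u$ and $\cU=\Omega=\cV=[-1,1]^n$. Choose at least $(3\delta)^{-n}$ points in $[-\frac12,\frac12]^n$ with pairwise distances at least $3\delta$. For a non-empty subset $I$ of these points, let $\cX=I+2\delta\Omega$ and $\cR_0=\cR_1=I+\delta\Omega$. This is a chain with margin $\delta$, since one step leads from any of its points into $I$. A set between $\cR_0$ and $\cX$ contains exactly those chosen points that belong to $I$. The empty subset is realized by a constant network, so \eqref{eq:vc} applies.

(ii) Take $x^+=3|x|-2+3^{-j-2}u$, with $\cU=[-1,1]$ and $\cV=[-8,8]$. The middle-thirds Cantor set $\cK$ of $[-1,1]$ is invariant under $u=0$. It has $2^j$ gaps whose midpoints reach $0$ after $j$ steps with $u=0$, and hence reach $4$ after $j+2$ steps. Other inputs change this final value by less than $\frac12$, so no safe set contains these midpoints. A safe set containing $\cK$ thus has more than $2^j$ components. A network of size $K$ on $\R$ has at most $2^K$ affine pieces, one for each activation pattern. Its zero sublevel set therefore has at most $2^K$ components.
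\end{proof}

\section{CONCLUSION}
Under a normalized Lipschitz condition and a relative robustness margin, the safe set and the recovery behavior of a predictive scheme can be retained by an exact neural CBF whose size depends on neither the horizon nor the time scales of the system. Uniform approximation of the PCBF does not have this property. The construction preserves the robust decreases of a value function and allows its values to be distorted. It remains open to determine the best constant in the exponent, and to find a practical training method that attains a comparable size.

\end{document}
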